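\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\Gap}{\mathsf{SpecGap}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Nor}{\mathbf N}
\newcommand{\q}{\mathsf q}
\newcommand{\di}{\delta^{(\mathsf i)}}
\newcommand{\cL}{\mathcal L}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\title{The spectral gap of a Gibbs sampler for variable selection\\ in high dimensions}
\author{Claude}
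\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atchad\'e introduced approximate spectral gaps for Markov chains whose usual
spectral gap is nearly zero, and applied them to the spike-and-slab Gibbs sampler
for linear regression. We ask whether the usual gap of that sampler really is nearly
zero. For an $n\times p$ Gaussian design and a sparse signal we find a transition at
$p=n$: the gap is polynomial when $p/n$ stays below one, and it is
$\exp(-n^{1-o(1)})$ when $p/n$ stays above one. Once $p$ exceeds an explicit power
of $n$, the gap is $\exp(-(1+o(1))n/(2+2\gamma p))$, where $\gamma$ is the spike
variance and the noise variance is one. This matches a lower bound that we prove for
every design. The slowdown occurs even when the response is pure noise. It is caused
by sets of almost dependent columns that fit the noise only when all of them are
present.
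\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain can be a good sampler in spite of a tiny spectral gap, since the gap
reacts to regions of negligible probability that a well-started chain never visits.
Atchad\'e \cite{atchade} introduced approximate spectral gaps in order to discount
such regions. His main application is the Gibbs sampler of George and McCulloch
\cite{gm} for spike-and-slab regression with $n$ observations and $p$ regressors. He
shows that if the posterior contracts, then this sampler mixes in polynomial time
from an initial model with no false negatives and few false positives.

The evidence against the usual gap in that example is one-sided. The decomposition
theorem of \cite{mr} only bounds the relaxation time by $p^{O(p)}$, but this could be
a weakness of the bound. In the test case of \cite{atchade} the design has independent
Gaussian entries and the noise variance is known. With a sparse signal and a sample
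size well above the recovery threshold, it is not clear that there is any deep local
mode to discount. We therefore ask: \emph{what is the usual spectral gap of this
sampler?}

Theorem \ref{thm:main} answers the question for Gaussian designs. Take for
illustration unit noise variance, a fixed sparse signal, and the prior inclusion odds
$p^{-2}$ and slab variance $\sqrt n$ used in the simulations of \cite{atchade}. Let
the spike variance be $\gamma=O(1/p)$. Then with probability tending to one,
\[
\Gap(K)=
\begin{cases}
p^{-O(1)} & \text{if } p/n\to c\in(0,1),\\[2pt]
\exp\left(-n^{1-o(1)}\right) & \text{if } p/n\to c\in(1,\infty],\\[2pt]
\exp\left(-(1+o(1))\dfrac{n}{2(1+\gamma p)}\right) & \text{if } p\ge n^{3/2}.
\end{cases}
\]
The lower bound in the last line comes from Theorem \ref{thm:lower}, which holds for
every design and replaces $p^{-O(p)}$ by $e^{-(1+o(1))n/2}$. So for a narrow spike
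and $p\ge n^{3/2}$, no design has a smaller gap than the Gaussian one, to exponential
order.

The mechanism is geometric. When $p>n$ there are sets $S$ of fewer than $n$ columns
that are almost linearly dependent, such that every column takes part in the
dependence and the small leftover points along the noise vector. Together these
columns fit the noise. If any one of them is dropped, then much of the fit is lost,
and other columns cannot restore it at an affordable prior cost. The models that
contain $S$ have negligible posterior probability, but the sampler cannot leave them.

The closest earlier result is due to Yang, Wainwright and Jordan \cite{ywj}. They
prove rapid mixing of a Metropolis sampler when the model size is capped, and give an
example of exponentially slow mixing without the cap. That example has $p=n$ and an
unknown noise variance, which turns the saturated model into a trap. Bottlenecks for
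Gaussian designs are studied in \cite{gz,csz}. These lie among models of the same
size $s_\star$ as the truth, and they concern sample sizes of order at most
$s_\star\log p$. Our traps exist with a known variance, with $n$ far above
$s_\star\log p$, and even with no signal. On the positive side, \cite{jiang} gives
further warm-start bounds for the Gibbs sampler, \cite{qin} gives general bounds for
mixture targets, and \cite{kstz} samples spike-and-slab posteriors in polynomial time
by other algorithms. We know of no earlier determination of the exponential rate of
the gap, or of the transition at $p=n$.

Section \ref{sec:general} describes the sampler and gives two bounds that hold for all
data. Section \ref{sec:gauss} treats Gaussian designs, where Theorem \ref{thm:trap}
produces the traps and Theorem \ref{thm:main} gives the gap. Section \ref{sec:proofs}
contains the proofs, apart from a planting lemma that is proved in the appendix.

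\section{Spectral gap bounds for arbitrary designs}\label{sec:general}

We use the setting of \cite[Section 4]{atchade}. The response is $z\in\R^n$, the
design is $X\in\R^{n\times p}$ with columns $X_j$, and the likelihood of
$\theta\in\R^p$ is proportional to $\exp(-\|z-X\theta\|^2/2)$. A known noise variance
$\sigma^2$ reduces to this case on replacing $(z,\gamma,\rho)$ below by
$(z/\sigma,\gamma/\sigma^2,\sigma^2\rho)$. We write $\|\cdot\|$ for the Euclidean and
operator norms, and a prime for the transpose.

A model is a subset $\delta$ of $\{1,\dots,p\}$, and $X_\delta$ is the corresponding
submatrix of $X$. Under the prior, each $j$ belongs to $\delta$ independently with
probability $\q$. Given $\delta$, the $\theta_j$ are independent, with law
$\Nor(0,1/\rho)$ for $j\in\delta$ and $\Nor(0,\gamma)$ for $j\notin\delta$. Throughout,
\[
\frac{\q}{1-\q}=p^{-(u+1)},\qquad u>0,\qquad 0<\gamma<\frac1{2\rho}.
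\]
Let $\Pi$ denote the posterior of $(\delta,\theta)$, as well as its marginals. Under
$\Pi(\cdot\mid\delta)$ the vector $\theta$ is Gaussian. Under $\Pi(\cdot\mid\theta)$
the events $\{j\in\delta\}$ are independent, with probabilities
\begin{equation}\label{eq:qj}
\q_j(\theta)=\left(1+\frac{p^{u+1}}{\sqrt{\gamma\rho}}\,
e^{-(1/\gamma-\rho)\theta_j^2/2}\right)^{-1}
\;\ge\;\q_0\eqdef\left(1+\frac{p^{u+1}}{\sqrt{\gamma\rho}}\right)^{-1}.
\end{equation}

\begin{algorithm}\label{algo}
At the state $\theta$, stay put with probability $1/2$. Otherwise draw
$\delta\sim\Pi(\cdot\mid\theta)$, and then draw the new state from
$\Pi(\cdot\mid\delta)$.
\end{algorithm}

The transition kernel $K$ of Algorithm \ref{algo} is reversible with respect to
$\Pi(\rmd\theta)$. Its spectral gap is
\[
\Gap(K)\eqdef\inf_{f}\frac{\frac12\iint(f(\theta)-f(\tilde\theta))^2\,
\Pi(\rmd\theta)K(\theta,\rmd\tilde\theta)}{\Var_\Pi(f)},
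\]
where $f$ ranges over the non-constant elements of $L^2(\Pi)$. As in \cite{atchade},
total variation distances take values in $[0,2]$. With $\tau\eqdef1/\rho-\gamma$, set
\[
L_\delta\eqdef I_n+\gamma XX'+\tau X_\delta X_\delta',\qquad
Q_\delta\eqdef z'L_\delta^{-1}z,\qquad
B\eqdef p^{u+1}\Big(1+\frac1\rho\max_j\|X_j\|^2\Big)^{1/2}.
\]
The quantity $Q_\delta$ is a penalized residual sum of squares, and $B$ bounds the
price that the posterior charges for one more variable.

\begin{theorem}\label{thm:lower}
For every $X$, every $z$ and every model $\delta^\circ$,
\[
\Gap(K)\ge\frac{\q_0}{2ep^2}\,(1+B)^{-|\delta^\circ|}\,e^{-Q_{\delta^\circ}/2}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:lower}.
\end{proof}

For the opposite direction, given a non-empty set $S$ of variables, let
\[
T_S\eqdef\{\delta:\ \delta\supseteq S\},\qquad
\partial T_S\eqdef\{\delta:\ |S\setminus\delta|=1\}.
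\]
Algorithm \ref{algo} can drop many variables in one step. Its escape from $T_S$ is
nevertheless controlled by the models that miss a single element of $S$.

\begin{lemma}\label{lem:escape}
Suppose that $\Pi(T_S)\le1/2$. Take $\di\in T_S$, and set
$\Phi\eqdef\Pi(\partial T_S)/\Pi(\di)$.
\begin{enumerate}
\item We have $\Gap(K)\le\Phi$.
\item If $\nu_0=\Pi(\cdot\mid\di)$, then
$\|\nu_0K^N-\Pi\|_\tv\ge2\big(1-(N+1)\Phi-\Pi(T_S)\big)$ for all $N\ge0$.
\item Any $\Pi$-reversible kernel on the set of models that removes at most $t$
variables per step has spectral gap at most $2(1+|S|B)^t\,\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{sec:proof:escape}.
\end{proof}

\section{Analysis of Gaussian designs}\label{sec:gauss}

We now let $n\to\infty$. The exponent $u$ is fixed, while $p,\gamma,\rho$ and the true
parameter $\theta_\star$ are deterministic and may depend on $n$. We write
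$\delta_\star$ for the support of $\theta_\star$, and $s_\star=|\delta_\star|$. ``With
high probability'' means with probability tending to one.

\begin{assumption}\label{H}
There are constants $c_0,C_0>0$ such that the following hold.
\begin{enumerate}
\item The entries of $X$ and of $\xi\in\R^n$ are independent $\Nor(0,1)$ variables,
and $z=X\theta_\star+\xi$.
\item $p\ge c_0n$, \ $(1+s_\star)\log p\le n^{1-c_0}$, \ and \
$\rho\|\theta_\star\|^2\le n^{1-c_0}$.
\item $p^{-C_0}\le\rho\le n^{-c_0}$ \ and \ $p^{-C_0}\le\gamma\le C_0/p$.
\end{enumerate}
\end{assumption}

\begin{remark}
The simulations of \cite{atchade} use such a design, with $p=10n$, $s_\star=10$,
$u=1$, $\rho=n^{-1/2}$ and $\gamma$ of order $1/p$. There is no minimum signal
strength in H\ref{H}, and $\theta_\star=0$ is allowed.
\end{remark}

For $a>1$ define
\[
\mathsf r(a)\eqdef\min\left\{\frac1{1+\gamma p},\ \frac{2(u+1)(a-1)}{2a-1}\right\}.
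\]
The second term is at least one exactly when $a\ge1+1/(2u)$.

\begin{theorem}\label{thm:trap}
Assume H\ref{H} and $\liminf p/n>1$. With high probability there is a set $S$,
disjoint from $\delta_\star$, such that $|S|<n$, $\Pi(T_S)\le e^{-n}$, and
\begin{equation}\label{eq:trap}
\frac{\Pi(\partial T_S)}{\Pi(S\cup\delta_\star)}\le\exp\left(-\frac n{\log^3n}\right).
\end{equation}
If $p\ge n^a$ for a constant $a>1$, then for any fixed $t>0$ the right-hand side of
\eqref{eq:trap} can be replaced by $\exp\left(-(\mathsf r(a)-t)n/2\right)$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:trap}.
\end{proof}

Our main result combines these traps with Theorem \ref{thm:lower}, and shows that
they are absent when $p<n$.

\begin{theorem}\label{thm:main}
Assume H\ref{H} and fix $t>0$. Each of the following holds with high probability.
\begin{enumerate}
\item If $\limsup p/n<1$ and $u\ge1$, then $\Gap(K)\ge p^{-C(1+s_\star)}$, where $C$
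depends only on $u$ and $C_0$.
\item If $\liminf p/n>1$, then
\[
e^{-(1+t)n/2}\le\Gap(K)\le e^{-n/\log^3n}.
\]
\item If $p\ge n^a$ for a constant $a>1$, then
\[
\mathsf r(a)-t\le-\frac2n\log\Gap(K)\le\frac1{1+\gamma p}+t .
\]
\end{enumerate}
In particular, if $p\ge n^{1+1/(2u)}$, then
\begin{equation}\label{eq:sharp}
\Gap(K)=\exp\left(-\big(1+o_\PP(1)\big)\frac n{2(1+\gamma p)}\right).
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:main}.
\end{proof}

\subsection{Discussion}

Theorem \ref{thm:main} confirms the premise of \cite{atchade}: when $p/n$ stays above
one, no estimate of the usual gap can give polynomial mixing. It also shows that the
condition on false positives in that paper cannot be dropped. The initial model
$\di=S\cup\delta_\star$ has no false negatives and fewer than $n$ false positives. By
Lemma \ref{lem:escape}(2), the sampler started there stays at total variation
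distance $2-o(1)$ from the posterior for $\exp(n^{1-o(1)})$ iterations.

The traps belong to the posterior, and other samplers meet them too. By Lemma
\ref{lem:escape}(3), the upper bounds on the gap persist, up to a factor $1+o(1)$ in
the exponent, for every reversible chain on models that removes at most
$n^{1-c_0}/\log p$ variables per step. This includes collapsed Gibbs samplers and
add--delete--swap Metropolis samplers, with or without informed proposals.

Posterior concentration gives no protection. Suppose that $\theta_\star=0$. Given $X$,
the variable $Q_\emptyset-Q_\delta$ is stochastically smaller than
$\chi^2_{|\delta|}$. For $1/(u+1)<\beta<1$, relations \eqref{eq:post} and
\eqref{eq:mono} below then give
\[
\PE\Big[\Big(\sum_{\delta\ne\emptyset}\frac{\Pi(\delta)}{\Pi(\emptyset)}\Big)^\beta\Big]
\le\Big(1+\frac{p^{-\beta(u+1)}}{\sqrt{1-\beta}}\Big)^p-1\longrightarrow0 .
\]
So \eqref{eq:sharp} can hold while a single model carries posterior mass $1-o(1)$.

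The rate has a simple benchmark when $\gamma p\to0$. Draw $(\delta,\theta)$ from the
prior and accept it with probability $\exp(-\|z-X\theta\|^2/2)$. The model
$\delta_\star$ alone contributes $e^{-(1+o(1))n/2}$ to the acceptance probability, by
\eqref{eq:mono} and \eqref{eq:Qstar}. In the regime of \eqref{eq:sharp}, the
relaxation time of the Gibbs sampler is therefore no smaller, to exponential order,
than the cost of rejection sampling from the prior.

Some cases remain open. For $p/n\to c\in(1,\infty)$ we determine $\log\Gap(K)$ only
up to a factor $\log^3n$. For $p=n^a$ with $1<a<1+1/(2u)$ we determine it, in general,
only up to a constant factor. Part (1) of Theorem \ref{thm:main} is proved for
$u\ge1$ only. Finally, the sets $S$ are rare, and we do not claim that a sampler
started from a typical model ever enters one of the traps.

\section{Proofs}\label{sec:proofs}

\subsection{Some preliminary remarks}

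Integrating out $\theta$ gives
\begin{equation}\label{eq:post}
\Pi(\delta)\propto W_\delta\,e^{-Q_\delta/2},\qquad
W_\delta\eqdef p^{-(u+1)|\delta|}\det(L_\delta)^{-1/2}.
\end{equation}
For $j\notin\delta$ we have $L_{\delta\cup j}=L_\delta+\tau X_jX_j'$ and
$L_\delta\succeq I_n$. Hence
\begin{equation}\label{eq:mono}
B^{-1}\le\frac{W_{\delta\cup j}}{W_\delta}\le p^{-(u+1)},\qquad
0\le Q_{\delta\cup j}\le Q_\delta .
\end{equation}
Since $(1+1/p)^p\le e$, it follows that
\begin{equation}\label{eq:add}
\Pi(\delta)\le B\,\Pi(\delta\cup j),\qquad
\sum_{\delta\supseteq\vartheta}W_\delta\le e\,W_\vartheta\quad\text{for every model }\vartheta.
\end{equation}
By the Woodbury identity,
\begin{equation}\label{eq:Qvar}
Q_\delta=\min\left\{(z-X\theta)'L_\emptyset^{-1}(z-X\theta)+\|\theta\|^2/\tau:\
\theta\text{ supported on }\delta\right\},
\end{equation}
and $1/\tau\le2\rho$. Let $V_\delta$ be the column space of $X_\delta$. When
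$z=X\theta_\star+\xi$, formula \eqref{eq:Qvar} gives
\begin{equation}\label{eq:Qstar}
Q_{\delta_\star}\le\xi'L_\emptyset^{-1}\xi+2\rho\|\theta_\star\|^2,\qquad
Q_\delta\ge\frac{\dist(\xi,V_{\delta\cup\delta_\star})^2}{\|L_\emptyset\|}.
\end{equation}

The two marginal chains of a two-block Gibbs sampler have the same spectral gap,
namely one minus the squared maximal correlation between the blocks \cite{lwk}.
Taking the lazy step into account,
\begin{equation}\label{eq:gap}
\Gap(K)=\frac12\inf_f\frac{\PE_\Pi\big[\Var_\Pi(f(\delta)\mid\theta)\big]}{\Var_\Pi(f(\delta))},
\end{equation}
where $f$ now ranges over the non-constant functions of the model. The next lemma is
the canonical path bound of \cite{ds} for this quotient. Its useful feature is that
each edge is weighted by the smaller of its two models.

\begin{lemma}\label{lem:path}
Suppose that each model $\delta$ is joined to a fixed model $\delta^\circ$ by a path
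that changes one variable at a time, and each variable at most once. Suppose that for
each edge $\{\vartheta,\vartheta\cup j\}$, the models whose path uses that edge have
total posterior mass at most $\Theta\,\Pi(\vartheta)$. Then
$\Gap(K)\ge\q_0/(2p^2\Theta)$.
\end{lemma}
\begin{proof}
Put $\nabla_jf(\delta)=f(\delta\cup j)-f(\delta\setminus j)$. Conditioning on
$\delta\setminus j$ as well as on $\theta$, and using \eqref{eq:qj}, we get for each $j$
\[
\PE_\Pi\big[\Var_\Pi(f\mid\theta)\big]
\ge\PE_\Pi\big[\q_j(1-\q_j)(\nabla_jf)^2\big]
\ge\q_0\sum_{\vartheta\not\ni j}\Pi(\vartheta)\,\nabla_jf(\vartheta)^2 .
\]
The Cauchy--Schwarz inequality along the paths gives
\[
\Var_\Pi(f)\le\sum_\delta\Pi(\delta)\big(f(\delta)-f(\delta^\circ)\big)^2
\le p\,\Theta\sum_{j=1}^p\sum_{\vartheta\not\ni j}\Pi(\vartheta)\,\nabla_jf(\vartheta)^2 .
\]
The claim follows from \eqref{eq:gap}.
\end{proof}

Under H\ref{H}, chi-square tail bounds and Lemma \ref{lem:facts}(1) show that with
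high probability
\begin{equation}\label{eq:typical}
\big|\|\xi\|^2-n\big|\le n^{2/3},\qquad\max_j\|X_j\|^2\le2n,\qquad
\|L_\emptyset\|\le\Lambda\eqdef1+\gamma(\sqrt p+2\sqrt n)^2 .
\end{equation}
The sequence $\Lambda$ is bounded, and $\Lambda=1+\gamma p+o(1)$ if $p/n\to\infty$. On
the event \eqref{eq:typical}, both $\log B$ and $\log(1/\q_0)$ are $O(\log p)$, and
$Q_{\delta_\star}\le(1+o(1))n$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:proof:lower}

Let $s=|\delta^\circ|$. From $\delta$, first add the elements of
$\delta^\circ\setminus\delta$ and then remove those of $\delta\setminus\delta^\circ$,
in increasing order. Consider an edge $\{\vartheta,\vartheta\cup j\}$.

If $j\in\delta^\circ$, the edge is used only by models $\delta\subseteq\vartheta$ with
$\vartheta\setminus\delta\subseteq\delta^\circ$. By \eqref{eq:add}, these have total
mass at most $(1+B)^s\,\Pi(\vartheta)$.

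If $j\notin\delta^\circ$, the edge is used only if $\vartheta\supseteq\delta^\circ$, and
only by models $\delta\supseteq\vartheta\setminus\delta^\circ$. By \eqref{eq:mono} and
\eqref{eq:add},
\[
\sum_{\delta\supseteq\vartheta\setminus\delta^\circ}W_\delta e^{-Q_\delta/2}
\le e\,W_{\vartheta\setminus\delta^\circ}\le e\,B^sW_\vartheta
\le e\,B^se^{Q_{\delta^\circ}/2}\;W_\vartheta e^{-Q_\vartheta/2}.
\]
Lemma \ref{lem:path} therefore applies with $\Theta=e(1+B)^se^{Q_{\delta^\circ}/2}$.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:escape}}\label{sec:proof:escape}

We have $\Pi(T_S\mid\theta)=\prod_{j\in S}\q_j$ and
$1-\prod_{j\in S}\q_j\le\sum_{j\in S}(1-\q_j)$. Hence
\[
\Var_\Pi(\mathbf 1_{T_S}\mid\theta)\le\sum_{j\in S}(1-\q_j)\prod_{i\in S\setminus j}\q_i
=\Pi(\partial T_S\mid\theta).
\]
Take expectations and use \eqref{eq:gap} with
$\Var_\Pi(\mathbf 1_{T_S})\ge\Pi(\di)/2$. This proves (1).

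The successive models drawn by Algorithm \ref{algo}, preceded by $\di$, form a Markov
chain with invariant law $\Pi$. In stationarity, a given step of this chain goes from
$T_S$ to its complement with probability
$\PE_\Pi[\Var_\Pi(\mathbf 1_{T_S}\mid\theta)]\le\Pi(\partial T_S)$. Starting from $\di$
multiplies probabilities by at most $1/\Pi(\di)$. So if $\theta\sim\nu_0K^N$, a model
drawn from $\Pi(\cdot\mid\theta)$ lies in $T_S$ with probability at least
$1-(N+1)\Phi$. If $\theta\sim\Pi$, that probability is $\Pi(T_S)$. This proves (2).

For a kernel as in (3), the stationary flow out of $T_S$ is at most
$\Pi(1\le|S\setminus\delta|\le t)$. Each model in this set is obtained from a model of
$\partial T_S$ by removing fewer than $t$ elements of $S$. By \eqref{eq:add}, the flow
is at most $(1+|S|B)^t\,\Pi(\partial T_S)$. The test function $\mathbf 1_{T_S}$ gives (3).
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:trap}}\label{sec:proof:trap}

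We plant a near-dependence in the design, show that it creates a trap, and transfer
the conclusion to the original design. This use of planting follows \cite{ac}. The
planted law is a negatively spiked Wishart model, which was used for other purposes in
\cite{bkw} and, in sparse regression, in \cite{kkmr}. Set
\[
\eta\eqdef(\log n)^{-1/10},\qquad\epsilon^2\eqdef\frac1{n\log^6n}.
\]
Fix integers $N$ and $d$, and let $k=n-d$. A unit vector $w\in\R^N$ is called
\emph{flat} if it has exactly $k$ non-zero coordinates, and each of these satisfies
$\eta^2\le kw_j^2\le\eta^{-1/10}$. Let $\bar\mu$ be the law of a uniform unit vector
supported on a uniformly chosen set of $k$ coordinates. Let $\mu$ be $\bar\mu$
conditioned on flatness.

\begin{lemma}\label{lem:plant}
Suppose that one of the following holds.
\begin{enumerate}
\item[(I)] $\liminf N/n>1$ and $1\le d\le\eta n/\log n$.
\item[(II)] $N\ge n^{a-o(1)}$ and $k/n\to\alpha$, where $a>1$ and $1/(2a-1)<\alpha<1$.
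\end{enumerate}
Draw $w\sim\mu$, and then a matrix with $n-1$ independent rows of law
$\Nor(0,I_N-(1-\epsilon^2)ww')$. Let $\cL$ be the density of this matrix with respect
to the standard Gaussian law. Then $1/\cL$ is bounded in probability under the
standard Gaussian law.
\end{lemma}
\begin{proof}
See Appendix \ref{sec:app}.
\end{proof}

\noindent\underline{Step 1: parameters and planting.}\;
For the first assertion of the theorem (Case I), take
\[
d=\lfloor\eta n/\log n\rfloor,\qquad\kappa=1,\qquad b=n(\log n)^{-2.7}.
\]
For the second (Case II), we may assume that $t<\inf_n\mathsf r(a)$. Choose
$\alpha\in(1/(2a-1),1)$ such that
$(u+1)(1-\alpha)>\frac{2(u+1)(a-1)}{2a-1}-\frac t4$, and take
\[
d=\lfloor(1-\alpha)n\rfloor,\qquad\kappa=\eta^3,\qquad b=n\,(\mathsf r(a)-t/2).
\]
In both cases
\begin{equation}\label{eq:bd}
\limsup\frac b{(u+1)d}<1,
\end{equation}
and it suffices to bound the ratio in \eqref{eq:trap} by $e^{-(1-o(1))b/2}$.

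Condition on $\xi$, assumed to satisfy the first bound in \eqref{eq:typical}. After a
rotation of $\R^n$ we may take $\xi=\|\xi\|e_1$. Let $x\in\R^p$ be the first row of
$X$, and let $G$ be the matrix of the other rows. The trap will be chosen inside
\[
J\eqdef\delta_\star^c\ \text{ in Case I},\qquad
J\eqdef\{j\notin\delta_\star:\ |x_j|\le\kappa\}\ \text{ in Case II}.
\]
In Case II we have $|J|\ge\kappa p/2$ with high probability. Condition also on such a
$J$, and call the resulting law $P$. All the estimates below are uniform in $(\xi,J)$.
Under $P$ the entries of $X$ are independent, $G$ is standard Gaussian, and each $x_j$
has density at most $2/\kappa\le\log n$ with respect to $\Nor(0,1)$.

Let $P^\sharp$ be obtained from $P$ by redrawing $G_J$ as in Lemma \ref{lem:plant},
with $N=|J|$ and with $(w,G)$ independent of $x$. Any event $E$ that depends only on
$X$ satisfies $P(E)\le P(\cL<c)+P^\sharp(E)/c$ for all $c>0$. By Lemma
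\ref{lem:plant}, a property of $X$ that holds with high probability under $P^\sharp$
therefore does so under $P$. In Steps 2 and 3 we work under $P^\sharp$, and $S$ is
the support of $w$.

\medskip
\noindent\underline{Step 2: $S$ fits the noise, and needs all of its columns.}\;
With high probability,
\begin{equation}\label{eq:planted}
\begin{gathered}
\eta\kappa\le|\langle x,w\rangle|\le\kappa/\eta,\qquad
\|x_S\|\le2\kappa\sqrt n,\qquad\|Gw\|^2\le2\log^{-6}n,\\
\|Gv\|\ge\frac d{4\sqrt n}\|v\|\quad\text{for all $v\perp w$ supported on }S.
\end{gathered}
\end{equation}
Indeed, given $w$, the variables $x_j$, $j\in S$, are independent and symmetric, with
a common standard deviation in $[\kappa/2,\kappa]$ and third absolute moment
$O(\kappa^3)$. Since $\max_j|w_j|\to0$, the first bound follows from the Berry--Esseen
theorem. The second is the law of large numbers in Case I and is automatic in Case II.
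The third holds because $Gw\sim\Nor(0,\epsilon^2I_{n-1})$. For the last one, $G$ acts
on the subspace in question as an $(n-1)\times(k-1)$ standard Gaussian matrix. We
apply Lemma \ref{lem:facts}(1), noting that
$\sqrt{n-1}-\sqrt{k-1}\ge d/(2\sqrt n)\to\infty$.

Assume \eqref{eq:planted} and let $n$ be large. The vector
$\theta^\circ=\|\xi\|w/\langle x,w\rangle$ satisfies
$\|\theta^\circ\|^2\le2n\eta^{-8}\le n\log n$, and
$\|\xi-X\theta^\circ\|^2=\|G\theta^\circ\|^2\le2n\log^{-5}n$. Inserting
$\theta_\star+\theta^\circ$ in \eqref{eq:Qvar} and using H\ref{H}, we obtain
\begin{equation}\label{eq:fit}
Q_{S\cup\delta_\star}\le n\log^{-4}n=o(b).
\end{equation}

Now let $j\in S$, and let $\theta$ be supported on $S\setminus j$. Write $\theta=cw+v$
with $v\perp w$ supported on $S$. Since $cw_j+v_j=0$ and $w$ is flat, we have
$|c|\le\sqrt n\,\|v\|/\eta$. Then \eqref{eq:planted} gives
\[
\|G\theta\|\ge\Big(\frac d{4\sqrt n}-\frac{\sqrt{2n}}{\eta\log^3n}\Big)\|v\|
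\ge\frac d{8\sqrt n}\|v\|,\qquad
|\langle x,\theta\rangle|\le\frac{3\kappa\sqrt n}{\eta^2}\|v\|.
\]
Thus $|\langle x,\theta\rangle|\le H\|G\theta\|$ with $H=24\kappa n/(\eta^2d)$, and
\[
\|\xi-X\theta\|^2\ge\min_{y\in\R}\Big\{(\|\xi\|-y)^2+\frac{y^2}{H^2}\Big\}
=\frac{\|\xi\|^2}{1+H^2}.
\]
In Case I we have $H^2=O((\log n)^{2.6})$, and in Case II we have $H\to0$. In both
cases, for large $n$,
\begin{equation}\label{eq:need}
\dist(\xi,V_{S\setminus j})^2\ge\Lambda b\qquad\text{for all }j\in S.
\end{equation}

\medskip
\noindent\underline{Step 3: other columns do not repair the fit.}\;
We show that with high probability
\begin{equation}\label{eq:repair}
\sum_{j\in S}\sum_{D\subseteq S^c}p^{-(u+1)|D|}
\exp\Big(-\frac{\dist(\xi,V_{(S\setminus j)\cup D\cup\delta_\star})^2}{2\Lambda}\Big)
\le e^{-(1-o(1))b/2},
\end{equation}
where the $o(1)$ is deterministic. Let $r=b/(u\log p)$. Since $\sum_Dp^{-|D|}\le e$,
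the terms with $|D|>r$ contribute at most $en\,e^{-b}$.

For $|D|\le r$ put $\ell=|D\cup\delta_\star|\le r+s_\star=o(d)$, and define $U_{j,D}$ by
\[
\dist(\xi,V_{(S\setminus j)\cup D\cup\delta_\star})^2
=(1-U_{j,D})\,\dist(\xi,V_{S\setminus j})^2 .
\]
Condition on $(w,X_S)$. The space $V_{S\setminus j}^\perp$ has dimension $d+1$. If the
columns indexed by $D\cup\delta_\star$ were standard Gaussian, their projections would
span a uniformly random $\ell$-dimensional subspace of it. Their actual conditional
law has density at most $(\log n)^\ell$ with respect to the standard Gaussian law.
Lemma \ref{lem:facts}(3) and \eqref{eq:bd} therefore give, for a constant $C$,
\[
\PE^\sharp\exp\Big(\frac{b\,U_{j,D}}{2(u+1)}\Big)
\le(\log n)^\ell\Big(1-\frac b{(u+1)(d+1)}\Big)^{-\ell/2}\le(C\log n)^{r+s_\star}.
\]
Set $Y=\sum_{j\in S}\sum_{|D|\le r}p^{-(u+1)|D|}e^{bU_{j,D}/2}$. The function
$y\mapsto y^{1/(u+1)}$ is subadditive, so
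\[
\PE^\sharp\big[Y^{1/(u+1)}\big]\le n\sum_Dp^{-|D|}(C\log n)^{r+s_\star}
\le en\,(C\log n)^{r+s_\star}.
\]
Since $p\ge n$, we have $(r+s_\star)\log\log n=o(b)$. By Markov's inequality,
$Y\le e^{o(b)}$ with high probability. By \eqref{eq:need}, the terms of
\eqref{eq:repair} with $|D|\le r$ sum to at most $e^{-b/2}Y$. This proves
\eqref{eq:repair}.

\medskip
\noindent\underline{Step 4: conclusion.}\;
The existence of a set $S\subseteq J$ of size $k$ that satisfies \eqref{eq:fit} and
\eqref{eq:repair} is a property of $X$. By Step 1, it holds with high probability
under the original law, together with \eqref{eq:typical}.

The elements of $\partial T_S$ are the models $(S\setminus j)\cup D$ with $j\in S$ and
$D\subseteq S^c$. By \eqref{eq:mono},
\[
W_{(S\setminus j)\cup D}\le p^{-(u+1)|D|}W_{S\setminus j}
\le p^{-(u+1)|D|}B^{1+s_\star}W_{S\cup\delta_\star},
\]
and $B^{1+s_\star}=e^{o(b)}$ by H\ref{H}. Combining this with \eqref{eq:Qstar},
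\eqref{eq:fit} and \eqref{eq:repair},
\[
\frac{\Pi(\partial T_S)}{\Pi(S\cup\delta_\star)}
\le B^{1+s_\star}e^{Q_{S\cup\delta_\star}/2}\,e^{-(1-o(1))b/2}=e^{-(1-o(1))b/2}.
\]
Finally, $k$ is of order $n$, so \eqref{eq:mono} and \eqref{eq:add} give, for large $n$,
\[
\Pi(T_S)\le\frac{\Pi(T_S)}{\Pi(\delta_\star)}
\le e\,p^{-(u+1)k}B^{s_\star}e^{Q_{\delta_\star}/2}\le e^{-n}.
\]
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof:main}

\noindent\underline{Parts (2) and (3).}\;
The upper bounds on the gap follow from Theorem \ref{thm:trap} and Lemma
\ref{lem:escape}(1). For the lower bounds, apply Theorem \ref{thm:lower} with
$\delta^\circ=\delta_\star$. By \eqref{eq:Qstar} and H\ref{H}, on the event
\eqref{eq:typical},
\[
-2\log\Gap(K)\le\xi'L_\emptyset^{-1}\xi+o(n)\le(1+o(1))n .
\]
The only property of the design used here is $\max_j\|X_j\|^2\le2n$. If $p\ge n^a$,
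then Lemma \ref{lem:facts}(1) gives $L_\emptyset\succeq(1+\gamma p-o(1))I_n$ with high
probability, which completes (3). Taking $a=1+1/(2u)$ yields \eqref{eq:sharp}.

\medskip
\noindent\underline{Part (1).}\;
We use greedy paths in the manner of \cite{ywj}, but with no cap on the model size.
We claim that with high probability,
\begin{equation}\label{eq:greedy}
\text{every }\delta\supsetneq\delta_\star\text{ contains some }j\notin\delta_\star
\text{ with }\ \Pi(\delta)\le\frac1{2p}\Pi(\delta\setminus j).
\end{equation}
Granting this, choose one such $j$ for each $\delta$, and call $\delta\setminus j$ the
parent of $\delta$. A model $\vartheta$ has at most $p$ children, so its descendants
have total mass at most $\Pi(\vartheta)$. Join an arbitrary $\delta$ to $\delta_\star$
by first adding $\delta_\star\setminus\delta$, and then following parents. By
\eqref{eq:add}, the models whose first phase passes through a given $\vartheta$ have
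mass at most $(1+B)^{s_\star}\Pi(\vartheta)$. So Lemma \ref{lem:path} applies with
$\Theta=(1+B)^{s_\star}$, and part (1) follows.

It remains to prove \eqref{eq:greedy}. Write $F=\delta_\star^c$ and
\[
\Gamma=X'L_\emptyset^{-1}X,\qquad
M=\tau^{-1}I+X_F'L_{\delta_\star}^{-1}X_F,\qquad
y=X_F'L_{\delta_\star}^{-1}z .
\]
For $D\subseteq F$, let $M_D$ be the principal submatrix of $M$ indexed by $D$. The
determinant lemma and the Woodbury identity give
\begin{equation}\label{eq:schur}
\det L_{\delta_\star\cup D}=\det(L_{\delta_\star})\det(\tau M_D),\qquad
Q_{\delta_\star\cup D}=Q_{\delta_\star}-y_D'M_D^{-1}y_D .
\end{equation}
We need three estimates, each valid with high probability. In them $\iota>0$ is a
small constant, chosen at the end.

First, the eigenvalues of $M$ lie in $[c_1n,C_1n]$ for some constants $c_1,C_1>0$.
Indeed, the eigenvalues of $\Gamma$ are $s^2/(1+\gamma s^2)$, where $s$ runs over the
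singular values of $X$. They are of order $n$, by Lemma \ref{lem:facts}(1) and
$\gamma n=O(1)$. Moreover $M$ is a Schur complement of $\tau^{-1}I+\Gamma$.

Second, $M_D$ has condition number at most $1+\iota$ whenever $|D|\le p^{1-\iota}$.
To see this, note that replacing $X_F$ by $X_FO$, with $O$ orthogonal, preserves
$L_{\delta_\star}$ and conjugates $M$. Given its spectrum, $M$ therefore has uniformly
distributed eigenvectors. By concentration on the sphere, for a fixed unit vector $v$,
the form $v'Mv$ differs from the mean eigenvalue by more than $hn$ with probability at
most $2e^{-ch^2p}$. A union bound over $1/4$-nets of the coordinate subspaces of
dimension at most $p^{1-\iota}$ involves only $e^{o(p)}$ vectors, and gives the claim.

Third, for all non-empty $D\subseteq F$,
\begin{equation}\label{eq:gain}
y_D'M_D^{-1}y_D\le|D|\big(2\log(p/|D|)+3\iota\log p\big).
\end{equation}
The part of $y$ due to the signal is
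$\Gamma_{F\delta_\star}(I+\tau\Gamma_{\delta_\star\delta_\star})^{-1}(\theta_\star)_{\delta_\star}$.
Its norm is $O(\rho\|\theta_\star\|)=o(\sqrt n)$, so it changes $\|M_D^{-1/2}y_D\|$ by
$o(1)$. Given $X$, the part due to $\xi$ is centered Gaussian with covariance
$X_F'L_{\delta_\star}^{-2}X_F\preceq M$. For that part, $\|M_D^{-1/2}y_D\|$ exceeds
$\sqrt{|D|}+\sqrt{2h}$ with probability at most $e^{-h}$. Take
$h=|D|(\log(ep/|D|)+\iota\log p)$. The failure probabilities then sum to at most
$\sum_{i\ge1}p^{-\iota i}\to0$, and \eqref{eq:gain} follows for large $n$.

Now let $\delta=\delta_\star\cup D$ with $D\subseteq F$ non-empty. By \eqref{eq:schur},
\[
\sum_{j\in D}\big(Q_{\delta\setminus j}-Q_\delta\big)
=\sum_{j\in D}\frac{(M_D^{-1}y_D)_j^2}{(M_D^{-1})_{jj}}
\le\|M_D\|\,\|M_D^{-1}\|\;y_D'M_D^{-1}y_D .
\]
So for some $j\in D$, the difference $Q_{\delta\setminus j}-Q_\delta$ is at most
$(1+\iota)(2+3\iota)\log p$ if $|D|\le p^{1-\iota}$, and at most
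$5\iota(C_1/c_1)\log p$ otherwise. Choose $\iota$ so that both bounds are at most
$\frac52\log p$. Since $\tau\to\infty$, we also have
$\det L_\delta/\det L_{\delta\setminus j}=\tau/(M_D^{-1})_{jj}\ge\tau c_1n\ge p$. As
$u\ge1$, we conclude that
\[
\frac{\Pi(\delta)}{\Pi(\delta\setminus j)}\le p^{-2}\,p^{-1/2}\,p^{5/4}\le\frac1{2p}
\]
for large $n$. This proves \eqref{eq:greedy}.
\hfill$\square$

\appendix
\section{Some technical results}\label{sec:app}

The first lemma collects standard facts.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item For $m\ge\ell$, the singular values of an $m\times\ell$ standard Gaussian matrix
lie in $[\sqrt m-\sqrt\ell-h,\ \sqrt m+\sqrt\ell+h]$ with probability at least
$1-2e^{-h^2/2}$.
\item Let $Y_1,\dots,Y_k$ be sampled without replacement from a finite list of
non-negative numbers. Let $c_i\ge0$ be such that $c_iY_i\le R$ always. Then
$\sum_ic_iY_i$ exceeds its mean by more than $h$ with probability at most
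$\exp(-2h^2/(kR^2))$.
\item Let $U$ be the squared length of the projection of a unit vector of $\R^m$ on a
uniformly random subspace of dimension $\ell$. Then
$\PE e^{hU/2}\le(1-h/m)^{-\ell/2}$ for $0\le h<m$. If $\ell=1$ and $m\ge3$, then $U$
has density at most $\sqrt{m/y}\,(1-y)^{(m-3)/2}$ at $y\in(0,1)$, and
\begin{equation}\label{eq:angular}
\PE(1-hU)^{-m/2}=(1-h)^{-1/2},\qquad0\le h<1 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is \cite[Theorem II.13]{dsz}. In (2) the $Y_i$ are negatively associated
\cite{jp}, so the exponential moment bound behind Hoeffding's inequality
\cite{hoeffding} applies. In (3), $U$ has the law
$\mathrm{Beta}(\ell/2,(m-\ell)/2)$, which gives the density bound. Its product with an
independent $\chi^2_m$ variable is $\chi^2_\ell$, and Jensen's inequality gives the
exponential moment. Identity \eqref{eq:angular} follows by integrating
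$\exp(-(\|g\|^2-hg_1^2)/2)$ over $\R^m$ in polar coordinates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:plant}]
Write $m=n-1$ and $\beta=1-\epsilon^2$. It suffices to argue along subsequences on
which $m/N\to\phi\in[0,1)$. In case (I) put $\alpha=1$, so that $k/n\to\alpha$ in both
cases. The letter $c$ denotes positive constants.

Let $G$ be an $m\times N$ standard Gaussian matrix. For a law $\nu$ on the unit
sphere, put
\[
\cL_\nu=\int\epsilon^{-m}\exp\Big(-\frac{\epsilon^{-2}-1}2\|Gw\|^2\Big)\nu(\rmd w),
\]
so that $\cL=\cL_\mu$. A Gaussian integral gives the second moment formula for spiked
Wishart models \cite{pwbm}:
\begin{equation}\label{eq:second}
\PE[\cL_\nu\cL_{\tilde\nu}]=\PE\,\psi(\langle w,\tilde w\rangle),\qquad
\psi(r)\eqdef(1-\beta^2r^2)^{-m/2},
\end{equation}
where $w\sim\nu$ and $\tilde w\sim\tilde\nu$ are independent. We first show that
\begin{equation}\label{eq:limsup}
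\limsup\PE[\cL_\mu^2]\le(1-\phi)^{-1/2}.
\end{equation}
Write $r=\langle w,\tilde w\rangle$.

\medskip
\noindent\underline{Small overlaps.}\;
On $\{r^2\le\sqrt\eta\}$ we have $\psi(r)\le e^{m_1r^2/2}\le e^{n\sqrt\eta}$, where
$m_1=m/(1-\sqrt\eta)$. The law $\mu$ is invariant under sign changes. So given the
absolute values of all coordinates, $r$ is a Rademacher sum with variance
$V=\sum_jw_j^2\tilde w_j^2$, and the conditional mean of $e^{m_1r^2/2}$ is at most
$(1-m_1V)^{-1/2}$ when $m_1V<1$.

Fix $0<h<1-\phi$. Since $\mu$ is also invariant under permutations, Lemma
\ref{lem:facts}(2) with $R=\eta^{-1/5}/k^2$ gives
\[
\PP\big(V>1/N+h/m\big)\le\exp(-ch^2n\eta^{2/5})=o\big(e^{-n\sqrt\eta}\big).
\]
Small overlaps thus contribute at most $(1-\phi-h)^{-1/2}+o(1)$ to \eqref{eq:second},
and $h$ is arbitrary.

\medskip
\noindent\underline{Large overlaps.}\;
We have $\bar\mu(\text{flat})\ge e^{-3\eta k}$ for large $n$. To see this, represent
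the non-zero part of $w$ as $g/\|g\|$ with $g\sim\Nor(0,I_k)$. The event that
$2\eta\le|g_j|\le\eta^{-1/20}/2$ for all $j$ has probability at least $(1-2\eta)^k$.
Given this event, $k/4\le\|g\|^2\le4k$ with high probability, and then $w$ is flat.

At the cost of a factor $e^{3\eta n}$ we may therefore take $w\sim\bar\mu$, with
$\tilde w$ a fixed flat vector. Let $S$ be the support of $w$, and let
$A=\sum_{j\in S}\tilde w_j^2$. Given $S$, we have $r^2=AU$, where $U$ is the squared
first coordinate of a uniform unit vector of $\R^k$. Note that
$\PE A=k/N\to\alpha\phi$. Fix $A_0\in(\alpha\phi,\alpha)$.

If $A\le A_0$, then $\psi(r)\le(1-A_0U)^{-m/2}\le(1-U)^{-A_0m/2}$. By the density
bound in Lemma \ref{lem:facts}(3), the event $\{A\le A_0,\ r^2>\sqrt\eta\}$ contributes
at most
\[
2\sqrt k\,(1-\sqrt\eta)^{(k-3-A_0m)/2}\le e^{-cn\sqrt\eta}=o(e^{-3\eta n}).
\]
For $A>A_0$ we use \eqref{eq:angular} in dimension $k$. Since $m-k+1=d$,
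\begin{equation}\label{eq:condA}
\PE[\psi(r)\mid S]\le(1-\beta^2A)^{-d/2}\le\max(\epsilon^2,1-A)^{-d/2}.
\end{equation}

In case (I) we have $\epsilon^{-d}\le e^{\eta n}$, while Lemma \ref{lem:facts}(2) with
$R=\eta^{-1/10}/k$ gives $\PP(A>A_0)\le\exp(-cn\eta^{1/5})$. The contribution is again
$o(e^{-3\eta n})$.

In case (II), let $\ell$ be the number of elements of $S$ in the support of
$\tilde w$. Then $\PP(\ell\ge i)\le2^k(k/N)^i$. By flatness, $A>A_0$ forces
$\ell\ge A_0k\eta^{1/10}$, and $\ell\le(1-\eta)k$ forces $1-A\ge\eta^3$. By
\eqref{eq:condA}, the contribution of $\{A>A_0\}$ is at most
\[
2^k(k/N)^{A_0k\eta^{1/10}}\eta^{-3d/2}+2^k(k/N)^{(1-\eta)k}\epsilon^{-d}.
\]
The logarithm of the first term is at most $O(n\log\log n)-cn(\log n)^{0.99}$. That of
the second is at most
\[
\Big(\frac{1-\alpha}2-\alpha(a-1)+o(1)\Big)n\log n\le-cn\log n,
\]
because $\alpha(2a-1)>1$. Both terms are $o(e^{-3\eta n})$, and \eqref{eq:limsup} is
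proved.

\medskip
\noindent\underline{Comparison with the uniform spike.}\;
When $\phi>0$ the bound \eqref{eq:limsup} exceeds one. We show that the excess is
explained by the singular values of $G$, in the spirit of the conditioning method of
\cite{rw}. Let $\mu_0$ be the uniform law on the unit sphere of $\R^N$, and let
$\cL_0=\cL_{\mu_0}$. By \eqref{eq:second} and rotation invariance,
$\PE[\cL_\mu\cL_0]=\PE[\cL_0^2]$. Under $\mu_0$ the variable $\sqrt N\,r$ tends in law
to $\Nor(0,1)$, and $\psi(r)\ge e^{m\beta^2r^2/2}$. Fatou's lemma gives
$\liminf\PE[\cL_0^2]\ge(1-\phi)^{-1/2}$. Together with \eqref{eq:limsup},
\[
\PE\big[(\cL_\mu-\cL_0)^2\big]=\PE[\cL_\mu^2]-\PE[\cL_0^2]\longrightarrow0 .
\]
It remains to show that $1/\cL_0$ is bounded in probability.

Put $\Sigma=GG'$. For $w\sim\mu_0$ and fixed $G$, the vector $Gw$ has density
\[
(2\pi)^{-m/2}\,\omega\,\det(\Sigma)^{-1/2}\,(1-y'\Sigma^{-1}y)_+^{(N-m-2)/2},
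\qquad\omega\eqdef\frac{2^{m/2}\,\Gamma(N/2)}{\Gamma((N-m)/2)},
\]
where $\Gamma(\cdot)$ is the gamma function. Integrate
$\epsilon^{-m}\exp(-\|y\|^2/(2\epsilon^2))$ against this density. Bernoulli's
inequality gives
\[
\cL_0\ge\omega\det(\Sigma)^{-1/2}\Big(1-\frac{N\epsilon^2}2\,\mathrm{tr}(\Sigma^{-1})\Big).
\]
Since $\PE\,\mathrm{tr}(\Sigma^{-1})=m/(N-m-1)$ and $n\epsilon^2\to0$, the last factor
tends to one in probability. Finally, $\det\Sigma$ is a product of independent
chi-square variables with $N-m+1,\dots,N$ degrees of freedom. This gives
$1/\omega=\PE[\det(\Sigma)^{-1/2}]$, and hence
\[
\PE\Big[\frac{\det(\Sigma)^{1/2}}\omega\Big]
\le\Big(\PE[\det\Sigma]\;\PE[\det(\Sigma)^{-1}]\Big)^{1/2}
=\Big(\frac{N(N-1)}{(N-m)(N-m-1)}\Big)^{1/2}=O(1).
\]
Markov's inequality completes the proof.
\end{proof}

\end{document}
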